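\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\hm}{\hat\mu_n}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Exact Rates for the Empirical MEM]{On the Exact Convergence Rate of the Empirical Maximum Entropy on the Mean Method with Unbounded Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{Maximum Entropy on the Mean (MEM)} method regularizes a linear inverse problem by the relative entropy with respect to a prior. Its empirical version uses $n$ samples in place of the prior. King-Roskamp, Rioux, Choksi, and Hoheisel proved that the expected error is $O(n^{-1/2})$ for compactly supported priors and smooth fidelity terms, and left open the case of unbounded priors and the question of minimax optimality. For priors with a finite second moment and smooth fidelity terms, we show that the rate $n^{-1/2}$ holds if and only if one explicit random vector is centered and square integrable. The accompanying bounds are nonasymptotic and dimension-free, and the condition remains sufficient for every convex fidelity term. Under an interiority condition on the moment generating function, we also determine the exact order of the error, whether or not it is parametric, and show that it equals the local minimax risk up to constants.
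\end{abstract}
\maketitle

\section{Introduction}

In a linear inverse problem, one is given $A\in\R^{d\times m}$ and an observation $b\in\R^d$, and seeks a signal $x$ with
\[
Ax\approx b.
\]
The data seldom determine $x$ in a stable way, so they are combined with a prior distribution $\mu$ on $\R^m$. The \emph{Maximum Entropy on the Mean (MEM) method} does this by solving
\begin{equation}\label{P}
\min_{x\in\R^m}\ \alpha g(Ax-b)+\kappa_\mu(x),\qquad \kappa_\mu(x):=\inf\{\KL(Q\|\mu):\E_Q[X]=x\},\tag{$P_\mu$}
\end{equation}
where $\alpha>0$ and the fidelity term $g$ is proper, lower semicontinuous (lsc), and convex. The method descends from the work of Jaynes \cite{Jaynes}. We refer to \cite{DG,LBD,Vais} for its theory and to \cite{Rioux} for its use in imaging. Computations are carried out on the Fenchel dual
\begin{equation}\label{D}
\min_{z\in\R^d}\ \phi_\mu(z):=\alpha g^*(-z/\alpha)-\langle b,z\rangle+L_\mu(A^\top z),\qquad L_\mu(y):=\log\int e^{\langle y,u\rangle}d\mu(u),\tag{$D_\mu$}
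\end{equation}
whose solution $z_\mu$ yields the signal $x_\mu=\nabla L_\mu(A^\top z_\mu)$.

When only i.i.d.\ samples $X_1,\dots,X_n$ of $\mu$ are available, the \emph{empirical MEM method} takes $\hm=\frac1n\sum_i\delta_{X_i}$ as the prior. King-Roskamp, Choksi, and Hoheisel \cite{KCH} proved its consistency and, for quadratic $g$, the rate $n^{-1/4}$. The best result we know of is that of King-Roskamp, Rioux, Choksi, and Hoheisel \cite[Theorem 3.1]{KRCH}: if $\mu$ has compact support and $\nabla g$ is Lipschitz, then
\begin{equation}\label{rate}
\E\|x_{\hm}-x_\mu\|=O(n^{-1/2}).
\end{equation}
Their constant grows exponentially with the radius of the support, so even Gaussian priors are excluded. Unbounded priors, minimax optimality, and limit laws are listed as open directions in \cite[Section 6]{KRCH}.

Our first aim is to identify the priors for which \eqref{rate} is true. Let $w\propto\exp\langle A^\top z_\mu,\cdot\rangle$ be the density of the optimal $Q$ with respect to $\mu$, and set
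\[
\xi:=w(X)(X-x_\mu),\qquad X\sim\mu.
\]
For smooth $g$ and any prior with a finite second moment, \eqref{rate} holds exactly when $\xi$ is centered and square integrable (Theorem \ref{main}). The proof in \cite{KRCH} passes from dual to primal solutions through the Lipschitz constant of $\nabla L_{\hm}$, which diverges with $n$ for unbounded priors. We compare the sample weights in the Hellinger geometry instead, and control the remote samples by a leave-one-out argument.

Our second aim is to find the rate when $\xi$ has infinite variance. If $0$ and $A^\top z_\mu$ are interior to $\dom L_\mu$, we prove that
\[
\E\|x_{\hm}-x_\mu\|\asymp r_n,\qquad\text{where}\quad n\,\E\min\Big\{\frac{\|\xi\|^2}{(nr_n)^2},\frac{\|\xi\|}{nr_n}\Big\}=1,
\]
and that no estimator does better over a shrinking neighborhood of $\mu$ (Theorem \ref{exact}). For the exponential prior, every exponent in $(0,\frac12]$ occurs as $b$ varies.

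Several neighboring results should be mentioned. If $z_\mu$ were known, $\nabla L_{\hm}(A^\top z_\mu)$ would be a self-normalized importance sampling estimator. Error bounds for such estimators are given in \cite{APSS,CD,DJKW}, and the need for a second moment of known weights appears, e.g., in \cite[Proposition 3.3]{Pour}. It is also known that empirical cumulant generating functions have Gaussian fluctuations only on half of their domain \cite{Feu,RAT}. These works concern a prescribed tilt, whereas in MEM the tilt depends on the sample. For estimated parameters, \cite{KS,Brunel} give sufficient conditions for limit laws. The quantity $nr_n$ is the $K$-function that Klass \cite{Klass} used for the mean absolute value of an i.i.d.\ sum.

In summary, we obtain:
\begin{enumerate}[label=(\roman*)]
\item a necessary and sufficient condition for \eqref{rate} among priors with a finite second moment, and an example showing that no lower moment can replace the second;
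\item explicit dimension-free bounds for exact and approximate solutions, and a central limit theorem;
\item the parametric rate under the same condition for nonsmooth fidelity terms, including hard constraints;
\item the exact rate beyond the parametric regime, with a matching local minimax lower bound.
\end{enumerate}

Section \ref{sec:prelim} gathers background and sets up MEM for unbounded priors. Section \ref{sec:param} treats the parametric rate, and Section \ref{sec:exact} treats exact rates and optimality. The example in (i) is given in Appendix \ref{app}.

\medskip\noindent\emph{Notation:} Vectors carry the Euclidean norm and matrices the operator norm. We write $[n]=\{1,\dots,n\}$, and $\mathcal P_2$ for the Borel probability measures on $\R^m$ with a finite second moment. The positive constants $c,C$ do not depend on $n$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

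\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from convex analysis}
We use the following standard facts \cite{RW}. A proper, lsc, $k$-strongly convex function $f$ has a unique minimizer $\bar z$. For all $z$ and, in the last two inequalities, all $y\in\partial f(z)$,
\begin{equation}\label{sc}
\tfrac k2\|z-\bar z\|^2\le f(z)-f(\bar z),\qquad \|z-\bar z\|\le \frac{\|y\|}k,\qquad f(z)-f(\bar z)\le\frac{\|y\|^2}{2k}.
\end{equation}
Put $\psi(z):=\alpha g^*(-z/\alpha)-\langle b,z\rangle$. Since $\partial g^*=(\partial g)^{-1}$,
\begin{equation}\label{inv}
-z/\alpha\in\partial g(Ax-b)\iff -Ax\in\partial\psi(z).
\end{equation}
The smoothness assumption of \cite{KRCH} is
\begin{equation}\label{A1}
g:\R^d\to\R\text{ is convex and }\nabla g\text{ is }\tfrac1\beta\text{-Lipschitz}.\tag{A1}
\end{equation}
It makes $\psi$ strongly convex with modulus $\beta/\alpha$. When it holds we set $\lambda:=\frac\alpha\beta\|A\|^2$.

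\subsection{Tools from probability theory}
Nonnegative i.i.d.\ variables $U_i$ with $0<\E U_1^2<\infty$ satisfy \cite{Maurer}
\begin{equation}\label{tail}
\Pp\Big(\sum_{i=1}^kU_i\le k\E U_1-t\Big)\le\exp\Big(-\frac{t^2}{2k\E U_1^2}\Big),\qquad t>0.
\end{equation}
For probability measures $P'\ll P$, points $x,x'$, and any estimator $\hat x$, Le Cam's two-point argument \cite[Chapter 2]{Tsy} rests on
\begin{equation}\label{lecam}
\begin{gathered}
\E_P\|\hat x-x\|+\E_{P'}\|\hat x-x'\|\ge(1-\TV(P,P'))\|x-x'\|,\\
4\TV(P,P')^2\le\E_P[(dP'/dP)^2]-1.
\end{gathered}
\end{equation}
Finally, let $q(t):=\min\{t^2,|t|\}$. For $k>0$, the value $q(kt)$ lies between $kq(t)$ and $k^2q(t)$. Moreover,
\begin{equation}\label{q}
e^t-1-t\ge \tfrac13q(t)\quad(t\in\R),\qquad e^t-1-t\le q(t)\quad(t\le1).
\end{equation}

\subsection{The MEM problem with an unbounded prior}
Now $L_\mu$ may take the value $+\infty$, so we work with the optimality system directly. Call $(x,z)$ an \emph{optimal pair} for $\mu$ if
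\begin{equation}\label{pair}
-z/\alpha\in\partial g(Ax-b)\qquad\text{and}\qquad\int (u-x)e^{\langle A^\top z,u\rangle}d\mu(u)=0,
\end{equation}
with an absolutely convergent integral. Then $L_\mu(A^\top z)<\infty$, and $x$ is the mean of the probability measure $\gamma$ with density $d\gamma/d\mu=\exp(\langle A^\top z,\cdot\rangle-L_\mu(A^\top z))$.

\begin{lemma}[Optimal pairs]\label{pairs}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $(x,z)$ is an optimal pair, then $x$ solves \eqref{P} and $z$ solves \eqref{D}. All optimal pairs share the same $x$ and $\gamma$.
\item Under \eqref{A1}, a proper $\phi_\mu$ has a unique minimizer $z$. If $A^\top z\in\inte\dom L_\mu$, then $(\nabla L_\mu(A^\top z),z)$ is an optimal pair.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $Q$ has mean $x_Q$, then
\[
\alpha g(Ax_Q-b)+\KL(Q\|\mu)=\big[\alpha g(Ax_Q-b)+\langle z,Ax_Q\rangle\big]+\KL(Q\|\gamma)-L_\mu(A^\top z).
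\]
By \eqref{pair}, the bracket is minimal at $x_Q=x$. Hence $\gamma$ is the only minimizer of the left side, which proves the claims on $x$ and $\gamma$. Jensen's inequality gives $Ax\in\partial(L_\mu\circ A^\top)(z)$, so $0\in\partial\phi_\mu(z)$ by \eqref{inv}.

(ii) The function $\phi_\mu$ is strongly convex, and lsc by Fatou's lemma. At interior points $L_\mu$ may be differentiated under the integral sign. Thus $-A\nabla L_\mu(A^\top z)\in\partial\psi(z)$, and \eqref{inv} applies.
\end{proof}

Under \eqref{A1}, part (ii) applies to every compactly supported prior, including $\hm$, and gives the solutions considered in \cite{KRCH}. For an optimal pair $(x_\mu,z_\mu)$ we define
\[
w:=\frac{d\gamma}{d\mu},\qquad\rho(u):=\|u-x_\mu\|,\qquad\xi(u):=w(u)(u-x_\mu),
\]
and write $w_i,\rho_i,\xi_i$ for their values at $X_i$. Under $\mu$ we have $\E w=1$ and $\E\xi=0$, and we set
\[
s^2:=\E[\rho^2],\qquad\sigma^2:=\E[w\rho^2],\qquad v^2:=\E\|\xi\|^2,\qquad\chi:=\E[w^2]\ge1.
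\]
The condition that governs the parametric rate is
\begin{equation}\label{A2}
\mu\text{ has an optimal pair and }v<\infty.\tag{A2}
\end{equation}
It implies $\chi<\infty$, because $w$ is bounded on $\{\rho\le1\}$. If also $\mu\in\mathcal P_2$, then $\sigma^2\le sv<\infty$.

\section{Parametric rates for unbounded priors}\label{sec:param}

For $\varepsilon\ge0$, let $z_{\hm,\varepsilon}$ be a measurable selection with $\phi_{\hm}(z_{\hm,\varepsilon})\le\inf\phi_{\hm}+\varepsilon$, and let $x_{\hm,\varepsilon}:=\nabla L_{\hm}(A^\top z_{\hm,\varepsilon})$. Measurability is handled as in \cite[Remark 3.2]{KRCH}. We omit $\varepsilon$ when it is zero. Our main result is the following.

\begin{theorem}[Characterization of the parametric rate]\label{main}
Let $g$ satisfy \eqref{A1} and let $\mu\in\mathcal P_2$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item Condition \eqref{A2} holds.
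\item $\E\|x_{\hm}-x\|=O(n^{-1/2})$ for some $x\in\R^m$.
\item For some $x\in\R^m$, the sequence $\sqrt n(x_{\hm}-x)$ has a tight subsequence.
\end{enumerate}
In this case $x=x_\mu$, and for all $n\ge1$ and $\varepsilon\ge0$,
\begin{align}
\E\|z_{\hm,\varepsilon}-z_\mu\|&\le\frac\alpha\beta\|A\|\Big(\frac{2v}{\sqrt n}+p_nM_n\Big)+\sqrt{\frac{2\alpha}\beta\varepsilon},\label{dualrate}\\
\E\|x_{\hm,\varepsilon}-x_\mu\|&\le\frac{4(1+\sigma\sqrt\lambda)v}{\sqrt n}+\sigma\sqrt{8\varepsilon}+\Big(\frac{2\lambda v^2}n+p_n+\varepsilon\Big)M_n.\label{primalrate}
\end{align}
Here $p_n:=2e^{-n/(8\chi)}$, and $M_n:=\inf_{t\ge0}\{t+n\E(\rho-t)_+\}$ satisfies $M_n\le s\sqrt n$ and $M_n=o(\sqrt n)$.
\end{theorem}

\begin{remark}[Checking the condition]
Suppose that $\phi_\mu$ is proper, with minimizer $z_\mu$. If $2A^\top z_\mu\in\inte\dom L_\mu$, then $A^\top z_\mu$ is interior as well, and \eqref{A2} holds by Lemma \ref{pairs}. This covers all sub-Gaussian priors, for every $b$. If $2A^\top z_\mu\notin\dom L_\mu$, then \eqref{A2} fails, since it would force $\chi<\infty$. The theorem also decides the boundary cases, and it does not require $\dom L_\mu$ to have interior points.
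\end{remark}

\begin{remark}[Compactly supported priors]
If $\|X\|\le R$ almost surely and $\vartheta:=\|A\|\|z_\mu\|R$, then $w\le e^{2\vartheta}$, $\sigma\le R$, $v\le Re^\vartheta$, and $M_n\le2R$. For $\varepsilon=0$, the bound \eqref{primalrate} is therefore at most $4R(1+R\sqrt\lambda)e^{\vartheta}n^{-1/2}+O(n^{-1})$. The corresponding bound in \cite{KRCH} is $2R(1+R^2\lambda)e^{2\vartheta}n^{-1/2}$.
\end{remark}

The proof has three steps.
\begin{enumerate}
\item We bound the primal error by the gap $K=\phi_{\hm}(z_\mu)-\inf\phi_{\hm}$, which is of order $1/n$. The radius of the sample enters only through the product $K\max_i\rho_i$ (Lemmas \ref{gap} and \ref{recovery}).
\item The two factors are dependent, and $K$ has too few moments for the Cauchy--Schwarz inequality to be useful. However, adding a sample raises $K$ by at most its relative weight, wherever that sample lies. This allows us to decouple them (Lemma \ref{decouple}).
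\item For the converse, we show that tightness together with $v=\infty$ would force a self-normalized sum to vanish in probability, which is impossible (Lemma \ref{selfnorm}).
\end{enumerate}

For $I\subset[n]$ define
\[
W_I:=\frac1n\sum_{i\in I}w_i,\qquad S_I:=\frac1n\sum_{i\in I}\xi_i,\qquad T_I:=\frac1n\sum_{i\in I}w_i\rho_i^2,
\]
and, if $I\ne\emptyset$,
\[
\phi_I(z):=\psi(z)+\log\frac1n\sum_{i\in I}e^{\langle A^\top z,X_i\rangle},\qquad K_I:=\phi_I(z_\mu)-\inf\phi_I\in[0,\infty].
\]
We drop the subscript for $I=[n]$, write $-i$ for $[n]\setminus\{i\}$, and put $\rho^*:=\max_i\rho_i$. The next two lemmas are deterministic and hold for arbitrary points $X_i$.

\begin{lemma}[Dual gap]\label{gap}
Let $I\ne\emptyset$. Then $K\le K_I+W_{I^c}/W_I$. Under \eqref{A1},
\[
K_I\le\frac\lambda2\frac{\|S_I\|^2}{W_I^2}\qquad\text{and}\qquad\|z_{\hm}-z_\mu\|\le\frac\alpha\beta\|A\|\frac{\|S\|}W.
\]
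\end{lemma}
\begin{proof}
We have $\phi\ge\phi_I$ everywhere, and $\phi(z_\mu)-\phi_I(z_\mu)=\log(W/W_I)\le W_{I^c}/W_I$. This gives the first claim. By \eqref{inv}, $AS_I/W_I\in\partial\phi_I(z_\mu)$; this is the subgradient used in \cite[Lemma 3.4]{KRCH}. The other claims follow from \eqref{sc}.
\end{proof}

\begin{lemma}[Stability of the recovery]\label{recovery}
Let $z'$ be an $\varepsilon$-minimizer of $\phi_{\hm}$, let $x'=\nabla L_{\hm}(A^\top z')$, and set $\Delta:=\min\{1,K+\varepsilon\}$. Then
\[
\|x'-x_\mu\|\le\frac{\|S\|}W+2\sqrt{\frac{\Delta T}W}+\Delta\rho^*.
\]
\end{lemma}
\begin{proof}
Let $\pi,\pi'$ be the probability vectors with $\pi_i=w_i/(nW)$ and $\pi_i'\propto e^{\langle A^\top z',X_i\rangle}$. Let $a:=\sum_i\sqrt{\pi_i\pi_i'}\in(0,1]$ be their Hellinger affinity. As in any exponential family (see, e.g., \cite{NB}), $-\log a$ is a Jensen gap of the cumulant function $\Lambda:=L_{\hm}\circ A^\top$. Indeed, with $\bar z=(z_\mu+z')/2$, direct substitution and the convexity of $\psi$ give
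\[
-2\log a=\Lambda(z_\mu)+\Lambda(z')-2\Lambda(\bar z)\le\phi(z_\mu)+\phi(z')-2\phi(\bar z)\le K+\varepsilon.
\]
Hence $1-a^2\le\Delta$. Write $\sqrt{\pi_i'}=a\sqrt{\pi_i}+d_i$, so that $\sum_id_i^2=1-a^2$. Then
\[
x'-x_\mu=\sum_i\big(a^2\pi_i+2a\sqrt{\pi_i}\,d_i+d_i^2\big)(X_i-x_\mu).
\]
The three resulting sums are bounded by the three terms in the statement, the second by the Cauchy--Schwarz inequality.
\end{proof}

The next estimate uses the leave-one-out principle, familiar from algorithmic stability \cite{BE}.

\begin{lemma}[Decoupling]\label{decouple}
Let $\mu\in\mathcal P_2$ satisfy \eqref{A2}, and let $k,\delta\ge0$. Let $Z,Z_1,\dots,Z_n$ be nonnegative random variables with means at most $\delta$. Suppose that, for each $i$, $Z_i$ is independent of $X_i$ and $Z\le Z_i+kw_i/n$. Then
\[
\E[Z\rho^*]\le\delta M_n+kv/\sqrt n.
\]
Moreover, $\E\rho^*\le M_n\le s\sqrt n$ and $M_n=o(\sqrt n)$.
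\end{lemma}
\begin{proof}
For $t\ge0$, since $w_i\rho_i=\|\xi_i\|$,
\[
Z\rho^*\le tZ+\max_iZ(\rho_i-t)_+\le tZ+\sum_iZ_i(\rho_i-t)_++\frac kn\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}.
\]
Take expectations and minimize over $t$. The choice $Z=Z_i=1$, $k=0$ gives $\E\rho^*\le M_n$. Next, $(\rho-t)_+\le\rho^2\one\{\rho>t\}/(4t)$. Taking $t=s\sqrt n/2$ gives $M_n\le s\sqrt n$, the case $s=0$ being trivial. Taking $t=c\sqrt n$ gives $\limsup M_n/\sqrt n\le c$ for every $c>0$.
\end{proof}

\subsection{Rates for dual and primal solutions}
Assume \eqref{A1}, \eqref{A2}, and $\mu\in\mathcal P_2$. We claim that
\begin{equation}\label{pn}
\Pp(W<\tfrac12)\le\Pp(W_{-i}<\tfrac12)\le p_n.
\end{equation}
For $n\le3$ we have $p_n>1$. For $n\ge4$, \eqref{tail} bounds the second probability by $\exp\big(-\frac{(n-2)^2}{8(n-1)\chi}\big)\le\exp\big(-\frac{n-3}{8\chi}\big)\le p_n$. Note also that $\E\|S_{-i}\|^2\le\E\|S\|^2=v^2/n$ and $\E T=\sigma^2$.

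\begin{proof}[Proof of \eqref{dualrate}]
As $S/W$ is a convex combination of the vectors $X_i-x_\mu$,
\[
\|S\|/W\le2\|S\|+\one\{W<\tfrac12\}\rho^*.
\]
Apply Lemma \ref{decouple} with $Z=\one\{W<\frac12\}$, $Z_i=\one\{W_{-i}<\frac12\}$, and $k=0$. This gives $\E[\|S\|/W]\le2v/\sqrt n+p_nM_n$. We conclude by Lemma \ref{gap} and the bound $\|z_{\hm,\varepsilon}-z_{\hm}\|^2\le2\alpha\varepsilon/\beta$ from \eqref{sc}.
\end{proof}

\begin{proof}[Proof of \eqref{primalrate}]
Define
\begin{equation}\label{Z}
Z:=\min\{1,K\}\ \text{ if }W\ge\tfrac12,\qquad Z:=1\ \text{ otherwise}.
\end{equation}
If $W\ge\frac12$, then $K\le2\lambda\|S\|^2$ by Lemma \ref{gap}, and Lemma \ref{recovery} yields
\begin{equation}\label{pointwise}
\|x_{\hm,\varepsilon}-x_\mu\|\le2\|S\|+4\sqrt{\lambda T}\,\|S\|+\sqrt{8\varepsilon T}+(Z+\varepsilon)\rho^*.
\end{equation}
This also holds when $W<\frac12$, because the left side never exceeds $\rho^*$.

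Let $Z_i:=2\lambda\|S_{-i}\|^2+\one\{W_{-i}<\frac12\}$, which is independent of $X_i$. We have $Z\le Z_i+2w_i/n$. This is clear if $W_{-i}<\frac12$, and otherwise follows from Lemma \ref{gap} with $I=[n]\setminus\{i\}$. By \eqref{pn}, both $Z$ and $Z_i$ have mean at most $\delta:=2\lambda v^2/n+p_n$. Lemma \ref{decouple} therefore gives
\[
\E[(Z+\varepsilon)\rho^*]\le(\delta+\varepsilon)M_n+2v/\sqrt n.
\]
By the Cauchy--Schwarz inequality, the other terms in \eqref{pointwise} have total mean at most $(2+4\sigma\sqrt\lambda)v/\sqrt n+\sigma\sqrt{8\varepsilon}$.
\end{proof}

This proves (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is Markov's inequality.

\subsection{Necessity of the condition}
All our lower bounds use the following rearrangement of the optimality system.

\begin{lemma}[Linearization]\label{lin}
Assume \eqref{A1}, and let $(x',z')$ be an optimal pair for a prior $\nu$. Fix $x\in\R^m$, let $z=-\alpha\nabla g(Ax-b)$, and let $a(u)$ be a positive multiple of $e^{\langle A^\top z,u\rangle}$ such that $a(u)(u-x)$ is $\nu$-integrable. Then $\tau(u):=\langle z'-z,A(u-x)\rangle$ satisfies $|\tau(u)|\le\lambda\|x'-x\|\|u-x\|$, and
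\begin{align}
\int a(u)(u-x)\,d\nu&=(x'-x)\int ae^\tau d\nu-\int a(u)(e^{\tau(u)}-1)(u-x)\,d\nu,\label{id}\\
\Big\|\int a(u)(u-x)\,d\nu\Big\|&\le\|x'-x\|\int a(u)e^{|\tau(u)|}\big(1+\lambda\|u-x\|^2\big)d\nu.\label{ineq}
\end{align}
\end{lemma}
\begin{proof}
Since $z'=-\alpha\nabla g(Ax'-b)$, we have $\|z'-z\|\le\frac\alpha\beta\|A\|\|x'-x\|$, which bounds $\tau$. Equation \eqref{pair} for $\nu$ reads $\int a(u)e^{\tau(u)}(u-x')d\nu=0$, and this is \eqref{id}. For \eqref{ineq}, use $|e^\tau-1|\le|\tau|e^{|\tau|}$.
\end{proof}

\begin{lemma}[Self-normalized sums]\label{selfnorm}
Let $(\eta_i,\varrho_i)$ be i.i.d.\ in $\R^m\times[0,\infty)$, with $\E\|\eta_1\|^2=\infty$ and $\E\varrho_1^2<\infty$. Let $V_n^2:=\sum_{i\le n}\|\eta_i\|^2$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\sqrt n/V_n\to0$ and $\sum_{i\le n}\|\eta_i\|\varrho_i/(\sqrt nV_n)\to0$ almost surely.
\item $\liminf_n\Pp\big(\|\sum_{i\le n}\eta_i\|\ge V_n/4\big)\ge1/24$.
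\end{enumerate}
\end{lemma}
\begin{proof}
(i) The strong law gives $V_n^2/n\to\infty$. For $t>0$,
\[
\sum_i\|\eta_i\|\varrho_i\le t\sum_i\varrho_i+V_n\Big(\sum_i\varrho_i^2\one\{\|\eta_i\|>t\}\Big)^{1/2}.
\]
So the second ratio has upper limit at most $(\E[\varrho_1^2\one\{\|\eta_1\|>t\}])^{1/2}$. Let $t\to\infty$.

(ii) Let primes denote an independent copy of the sequence, and read $0/0$ as $0$. By independence and exchangeability,
\[
\E\sum_i\frac{\|\eta_i\|\|\eta_i'\|}{V_nV_n'}=\Big(\E\frac{\sum_i\|\eta_i\|}{\sqrt nV_n}\Big)^2.
\]
The last ratio is at most $1$ and tends to $0$ by (i) with $\varrho_i=1$, so both sides tend to $0$. Hence $d_i:=\eta_i-\eta_i'$ satisfies $\sum_i\|d_i\|^2\ge\frac12(V_n^2+V_n'^2)$ with probability tending to $1$.

For fixed vectors $d_i$ and independent uniform signs $\epsilon_i$, expanding the square gives $\E\|\sum\epsilon_id_i\|^4\le3(\sum\|d_i\|^2)^2$. Our $d_i$ are independent and symmetric, so the Paley--Zygmund inequality yields $\Pp(\|\sum d_i\|^2\ge\frac12\sum\|d_i\|^2)\ge\frac1{12}$. Thus $\|\sum d_i\|^2\ge\frac14(V_n^2+V_n'^2)$ with probability at least $\frac1{12}-o(1)$. On that event, $\|\sum\eta_i\|\ge V_n/4$ or $\|\sum\eta_i'\|\ge V_n'/4$. These two events are equally likely.
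\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(a) in Theorem \ref{main}]
All limits are taken along the tight subsequence. Define $z,a,\tau$ as in Lemma \ref{lin} with $\nu=\hm$, and let $\eta_i:=a(X_i)(X_i-x)$ and $\varrho_i:=\|X_i-x\|$. As in Owen's analysis of empirical likelihood \cite{Owen}, we use that a finite second moment implies $\max_i\varrho_i=o_{\Pp}(\sqrt n)$. It follows that $\max_i|\tau(X_i)|=o_\Pp(1)$. Distinguishing $\varrho_i\le1$ from $\varrho_i>1$ shows that $a(X_i)(1+\lambda\varrho_i^2)\le C(1+\|\eta_i\|\varrho_i)$. Hence \eqref{ineq} gives
\begin{equation}\label{nec}
\Big\|\sum_i\eta_i\Big\|\le O_\Pp(1)\Big(\sqrt n+\frac1{\sqrt n}\sum_i\|\eta_i\|\varrho_i\Big).
\end{equation}
If $\E\|\eta_1\|^2=\infty$, the right side is $o_\Pp(V_n)$ by Lemma \ref{selfnorm}(i), which contradicts Lemma \ref{selfnorm}(ii). So $\E\|\eta_1\|^2<\infty$. Then $\E[\|\eta_1\|\varrho_1]<\infty$, the right side of \eqref{nec} is $O_\Pp(\sqrt n)$, and the law of large numbers forces $\E\eta_1=0$. Thus $(x,z)$ is an optimal pair with $v<\infty$, and $x=x_\mu$ by Lemma \ref{pairs}.
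\end{proof}

The same identity gives the limit law with no further moment assumption.

\begin{corollary}[Central limit theorem]
Assume \eqref{A1}, \eqref{A2}, and $\mu\in\mathcal P_2$, and suppose that $\nabla g$ is differentiable at $Ax_\mu-b$. Let $H:=\alpha A^\top\nabla^2g(Ax_\mu-b)A$, and let $\Sigma$ be the covariance matrix of $\gamma$. Then $\sqrt n(x_{\hm}-x_\mu)$ converges in law to $(\mathrm{Id}+\Sigma H)^{-1}G$, where $G\sim\mathcal N(0,\E[\xi\xi^\top])$.
\end{corollary}
\begin{proof}
Use \eqref{id} with $\nu=\hm$, $x=x_\mu$, and $a=w$. As above, $\max_i|\tau(X_i)|=o_\Pp(1)$. Since $\sigma<\infty$, the law of large numbers gives
\[
S=x_{\hm}-x_\mu-\Sigma A^\top(z_{\hm}-z_\mu)+o_\Pp(n^{-1/2})=(\mathrm{Id}+\Sigma H)(x_{\hm}-x_\mu)+o_\Pp(n^{-1/2}).
\]
The matrix is invertible because $\Sigma$ and $H$ are positive semidefinite, and $\sqrt nS$ converges in law to $G$.
\end{proof}

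\subsection{Rates for nonsmooth fidelity terms}
We now remove \eqref{A1} from the primal upper bound. If $g$ is finite, $\phi_{\hm}$ has minimizers by Fenchel--Rockafellar duality \cite[Theorem 2.2]{KRCH}. If $g$ takes the value $+\infty$, we require $\varepsilon>0$. It may then happen that $\inf\phi_{\hm}=-\infty$, so that the empirical primal problem is infeasible. In that case we let $x_{\hm,\varepsilon}$ be the sample mean.

\begin{theorem}[General fidelity terms]\label{nonsmooth}
Let $g$ be proper, lsc, and convex, and let $\mu\in\mathcal P_2$ satisfy \eqref{A2}. There is a constant $C$, depending only on $\mu$, $A$, and $z_\mu$, such that for all $n\ge1$,
\[
\E\|x_{\hm,\varepsilon}-x_\mu\|\le\frac C{\sqrt n}+\sigma\sqrt{8\varepsilon}+\varepsilon M_n.
\]
In particular, the error is $O(n^{-1/2})$ whenever $\varepsilon=O(1/n)$.
\end{theorem}
\begin{proof}
Let $Y_i:=A(X_i-x_\mu)$. Since $-Ax_\mu\in\partial\psi(z_\mu)$, every $h\in\R^d$ satisfies
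\begin{equation}\label{lowerphi}
\phi_I(z_\mu+h)-\phi_I(z_\mu)\ge\log\Big(1+\frac1{nW_I}\sum_{i\in I}w_i\big(e^{\langle h,Y_i\rangle}-1\big)\Big).
\end{equation}
For $|I|\ge n-1$ we construct an event $E_I$, depending only on $(X_i)_{i\in I}$, such that
\begin{equation}\label{EI}
\Pp(E_I^c)\le C/n,\qquad\text{and}\qquad W_I\ge\tfrac12,\quad K_I\le C\|S_I\|^2\quad\text{on }E_I.
\end{equation}
Let $\mathcal V$ be the linear span of the support of $Y_1$. If $\mathcal V=\{0\}$, then $K_I=0$ and $E_I=\{W_I\ge\frac12\}$ works. Otherwise, choose a basis $(y_j)$ of $\mathcal V$ from this support. There are $c_0\in(0,1]$ and open balls $O_j\ni y_j$ with the following property: for each $h\in\mathcal V$, some $j$ satisfies $|\langle h,y\rangle|\ge c_0\|h\|$ for all $y\in O_j$. Put $c_1:=\frac12\min_j\E[w_1\one\{Y_1\in O_j\}]>0$ and $c_2:=c_0^2c_1/3\le1$. Let $E_I$ be the event that
\[
W_I\ge\tfrac12,\qquad\|AS_I\|\le c_2,\qquad\frac1n\sum_{i\in I}w_i\one\{Y_i\in O_j\}\ge c_1\ \text{ for all }j.
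\]
Since $\chi$ and $v$ are finite, Chebyshev's inequality gives $\Pp(E_I^c)\le C/n$. On $E_I$, for $h\in\mathcal V$, \eqref{q} gives
\[
\frac1n\sum_{i\in I}w_i\big(e^{\langle h,Y_i\rangle}-1\big)\ge-\|h\|\|AS_I\|+c_2q(\|h\|)\ge-\frac{\|AS_I\|^2}{4c_2}.
\]
The left side depends on $h$ only through its projection onto $\mathcal V$, so the final bound holds for all $h$. By \eqref{lowerphi}, $K_I\le-\log(1-\|AS_I\|^2/(2c_2))\le\|AS_I\|^2/c_2$. This proves \eqref{EI}.

Define $Z$ by \eqref{Z}. Then $Z\le C\|S\|^2+\one_{E_{[n]}^c}$. By the first claim of Lemma \ref{gap}, also $Z\le Z_i+2w_i/n$ with $Z_i:=C\|S_{-i}\|^2+\one_{E_{-i}^c}$. The means of $Z$ and $Z_i$ are at most $C/n$. Moreover,
\[
\|x_{\hm,\varepsilon}-x_\mu\|\le2\|S\|+\sqrt{8TZ}+\sqrt{8T\varepsilon}+(Z+\varepsilon)\rho^*.
\]
This is trivial if $Z=1$, which includes the case $\inf\phi_{\hm}=-\infty$, and follows from Lemma \ref{recovery} if $Z<1$. Take expectations, using the Cauchy--Schwarz inequality and Lemma \ref{decouple}.
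\end{proof}

\section{Exact rates and minimax optimality}\label{sec:exact}

We now allow $v=\infty$. Throughout this section \eqref{A1} holds, $\mu$ is not a point mass, and
\begin{equation}\label{A3}
\phi_\mu\text{ is proper, and }0\text{ and }A^\top z_\mu\text{ lie in }\inte\dom L_\mu.\tag{A3}
\end{equation}
This holds for every $b$ when $g$ is bounded below and $\dom L_\mu$ is open, as it is for Gaussian, Laplace, gamma, and compactly supported priors. An optimal pair exists by Lemma \ref{pairs}.

The map $t\mapsto\E q(\|\xi\|/t)$ decreases continuously and strictly from $\infty$ to $0$. We may thus define $t_n$ and $r_n$ by
\[
n\,\E q(\|\xi\|/t_n)=1,\qquad r_n:=t_n/n.
\]
Optimality is measured over the following neighborhoods, where expectations are under $\mu$:
\[
\mathcal U_n:=\big\{(1+f)\mu:\ \E f=0,\ |f|\le\tfrac12,\ \E f^2\le1/n\big\}.
\]

\begin{theorem}[Exact rate and local minimax risk]\label{exact}
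There are $c,C>0$ such that, for all large $n$, every $\nu\in\mathcal U_n$ has an optimal pair $(x_\nu,z_\nu)$, and
\begin{gather}
cr_n\le\E\|x_{\hm}-x_\mu\|\le Cr_n,\label{two}\\
cr_n\le\inf_{\hat x}\sup_{\nu\in\mathcal U_n}\E_\nu\|\hat x-x_\nu\|\le\sup_{\nu\in\mathcal U_n}\E_\nu\|x_{\hat\nu_n}-x_\nu\|\le Cr_n.\label{minimax}
\end{gather}
The infimum is over all estimators based on $n$ i.i.d.\ samples of $\nu$, and $\hat\nu_n$ is their empirical measure. If $v<\infty$, then $\sqrt n\,r_n\to v$. Otherwise $\sqrt n\,r_n\to\infty$.
\end{theorem}

In particular, the rate of \cite{KRCH} is locally minimax at every compactly supported prior other than a point mass.

\begin{remark}[A phase transition]
Let $m=d=1$, $A=1$, $g(u)=u^2/2$, and let $\mu$ be the standard exponential law. Then $z=z_\mu<1$ solves $b=z/\alpha+1/(1-z)$, and $\xi=(1-z)e^{zX}(X-\frac1{1-z})$. For $z>0$ we have $\Pp(|\xi|>t)\asymp(t/\log t)^{-1/z}$ as $t\to\infty$. Integrating this tail shows that $\E q(\xi/t)$ has order $t^{-2}\log^3t$ if $z=\frac12$, and $(t/\log t)^{-1/z}$ if $z>\frac12$. For $z<\frac12$ we have $v<\infty$. With $b_*:=2+\frac1{2\alpha}$, we obtain
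\[
\E|x_{\hm}-x_\mu|\asymp\begin{cases}n^{-1/2},&b<b_*,\\ n^{-1/2}(\log n)^{3/2},&b=b_*,\\ n^{-(1-z_\mu)}\log n,&b>b_*.\end{cases}
\]
\end{remark}

We first record some consequences of the definitions. By monotone convergence,
\[
nr_n^2=\E\min\{\|\xi\|^2,t_n\|\xi\|\}\to v^2\in(0,\infty].
\]
This proves the last assertions of the theorem and gives $r_n\ge cn^{-1/2}$. We also have
\begin{equation}\label{trunc}
\E[\|\xi\|^2\one\{\|\xi\|\le t_n\}]\le nr_n^2,\qquad\E[\|\xi\|\one\{\|\xi\|>t_n\}]\le r_n.
\end{equation}
By \eqref{A3}, there is $\theta>0$ with $\E[(1+w)e^{\theta\rho}]<\infty$. Since $w\le Ce^{C\rho}$, it follows that $\E\|\xi\|^p<\infty$ for some $p\in(1,2]$. As $q(t)\le|t|^p$, this gives $r_n\le Cn^{1/p-1}$. Setting $R_n:=(3/\theta)\log n$, we conclude that
\begin{equation}\label{Rn}
r_nR_n\to0,\qquad\sup_{\nu\in\mathcal U_n}\Pp_\nu(\rho^*>R_n)\le Cn^{-2}.
\end{equation}
Below, $w,\rho,\xi$ always refer to $\mu$, even when the samples come from $\nu$. We take $n$ large, and all constants are uniform over $\mathcal U_n$.

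\subsection{Stability and upper bounds}

\begin{lemma}[Stability in the prior]\label{pop}
Every $\nu\in\mathcal U_n$ has an optimal pair, and
\[
\|\E_\nu\xi\|\le\tfrac32r_n,\qquad c\|\E_\nu\xi\|\le\|x_\nu-x_\mu\|\le C\|\E_\nu\xi\|.
\]
\end{lemma}
\begin{proof}
Write $\E_\nu\xi=\E[f\xi]$ and split at $\|\xi\|=t_n$. The Cauchy--Schwarz inequality and \eqref{trunc} give the first bound.

The functions $L_\nu$ and $L_\mu$ have the same domain. Also, $A\E_\nu\xi/\E_\nu w\in\partial\phi_\nu(z_\mu)$ and $\E_\nu w\ge\frac12$. By \eqref{sc}, $\|z_\nu-z_\mu\|\le C\|\E_\nu\xi\|$, which tends to $0$ uniformly. Hence $A^\top z_\nu\in\inte\dom L_\nu$, and an optimal pair exists.

Apply Lemma \ref{lin} with $x=x_\mu$ and $a=w$, noting that $|\tau|\le\|A\|\|z_\nu-z_\mu\|\rho\le\theta\rho/2$. The integral on the right of \eqref{ineq} is bounded, which gives the lower bound. In \eqref{id}, we have $\int we^\tau d\nu\ge\frac12\E[we^{-\theta\rho/2}]>0$, and the last integral has norm at most $C\|z_\nu-z_\mu\|$. This gives the upper bound.
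\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{exact}]
Since $\mu\in\mathcal U_n$, Lemma \ref{pop} reduces both bounds to $\E_\nu\|x_{\hat\nu_n}-x_\mu\|\le Cr_n$. Let
\[
I:=\{i:\|\xi_i\|\le t_n\},\qquad B:=\frac1n\sum_{i\notin I}\|\xi_i\|.
\]
By $\nu\le\frac32\mu$ and \eqref{trunc}, we have $\E_\nu B\le\frac32r_n$ and $\E_\nu\|S_I-\E_\nu S_I\|^2\le\frac32r_n^2$. Also, $\|\E_\nu S_I\|\le\|\E_\nu\xi\|+\E_\nu B\le3r_n$. If $i\notin I$, then $T_I\le T_{-i}$, and $T_{-i}$ is independent of $X_i$. Consequently,
\begin{equation}\label{moments}
\E_\nu\|S_I\|^2\le Cr_n^2,\qquad\E_\nu T_I\le C,\qquad\E_\nu\big[B(1+\sqrt{T_I})\big]\le Cr_n.
\end{equation}

Let $E:=\{\rho^*\le R_n,\ W_I\ge\frac12\}$. Fix $t_0$ such that the bounded variable $w\one\{\|\xi\|\le t_0\}$ has $\mu$-mean at least $\frac9{10}$. Its $\nu$-mean differs by $O(n^{-1/2})$, and $t_n\ge t_0$. So \eqref{tail} gives $\Pp_\nu(W_I<\frac12)\le e^{-cn}$. Together with \eqref{Rn}, this yields $\Pp_\nu(E^c)\le Cn^{-2}$. The event $E^c$ therefore contributes at most
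\[
\E_\nu[\rho^*\one_{E^c}]\le\big(\tfrac32ns^2\,\Pp_\nu(E^c)\big)^{1/2}\le Cn^{-1/2}\le Cr_n.
\]

Now work on $E$. For $i\notin I$ we have $c\sqrt n\le t_n<\|\xi_i\|\le Ce^{C\rho_i}$, so $\rho_i\ge cR_n$. Hence $R_nW_{I^c}\le CB$. Lemma \ref{gap} supplies two bounds on the gap:
\[
K\le2\lambda(\|S_I\|+B)^2,\qquad KR_n\le2\lambda R_n\|S_I\|^2+CB.
\]
Moreover, $T\le T_I+R_nB$, so $\sqrt{KT}\le\sqrt{KT_I}+KR_n+B$. In Lemma \ref{recovery}, use the first bound for $\sqrt{KT_I}$ and the second for $KR_n$. This gives
\[
\|x_{\hat\nu_n}-x_\mu\|\le C(\|S_I\|+B)(1+\sqrt{T_I})+CR_n\|S_I\|^2.
\]
By \eqref{moments} and \eqref{Rn}, the right side has mean at most $C(r_n+R_nr_n^2)\le Cr_n$.
\end{proof}

\subsection{Lower bounds}
The linearization is valid only for small errors, so a lower bound on $\E\|S\|$ would not suffice. We need $\|S\|$ to be of order $r_n$ with fixed probability.

\begin{lemma}[A direction of fluctuation]\label{dir}
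There is a unit vector $\ell$ such that, under $\mu$, the variable $\zeta:=\langle\ell,\xi\rangle$ satisfies
\[
c\le n\E q(\zeta/t_n)\le1\qquad\text{and}\qquad\Pp\big(|\langle\ell,S\rangle|\ge cr_n\big)\ge c.
\]
\end{lemma}
\begin{proof}
The upper bound holds for every unit vector. If $v<\infty$, choose $\ell$ with $\E\zeta^2>0$. Then $t_n\sim v\sqrt n$ and $n\E q(\zeta/t_n)\to\E\zeta^2/v^2$. The central limit theorem gives the second claim.

If $v=\infty$, then $y:=A^\top z_\mu\ne0$, since otherwise $v=s$. Take $\ell=y/\|y\|$. Then $\|y\|\zeta=w\log(w/w(x_\mu))$, so $\zeta$ is bounded below. Where $\langle y,u-x_\mu\rangle\ge\theta\rho/4$, we have $\|\xi\|\le C\zeta$. Elsewhere, $\|\xi\|\le\omega:=w(x_\mu)\rho e^{\theta\rho/4}$, and $\E\omega^2<\infty$. Therefore
\[
1=n\E q(\|\xi\|/t_n)\le Cn\E q(\zeta/t_n)+n\E[\omega^2]/t_n^2.
\]
The last term tends to $0$, so $n\E q(\zeta/t_n)\ge c_0$ for some $c_0>0$.

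Let $U:=\exp(-\langle\ell,S\rangle/r_n)=\prod_ie^{-\zeta(X_i)/t_n}$. We have $\E\zeta=0$, and $-2\zeta/t_n\le1$ for large $n$. Thus \eqref{q} gives
\[
\E U\ge\Big(1+\frac{c_0}{3n}\Big)^n\ge1+\frac{c_0}3,\qquad\E U^2\le\Big(1+\frac4n\Big)^n\le e^4.
\]
It follows that $c_0/6\le\E[U\one\{U\ge1+c_0/6\}]\le e^2\,\Pp(U\ge1+c_0/6)^{1/2}$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{exact}]
By Lemma \ref{dir}, \eqref{Rn}, and the law of large numbers, the event
\[
\|S\|\ge cr_n,\qquad\rho^*\le R_n,\qquad W+\lambda T\le2(1+\lambda\sigma^2)
\]
has probability bounded away from zero. Suppose that it occurs and that $\|x_{\hm}-x_\mu\|\le r_n$. In Lemma \ref{lin} with $\nu=\hm$, $x=x_\mu$, and $a=w$, we then have $|\tau(X_i)|\le\lambda r_nR_n\le1$. So \eqref{ineq} gives $cr_n\le2e(1+\lambda\sigma^2)\|x_{\hm}-x_\mu\|$. Hence the error is at least a constant multiple of $r_n$ on the whole event, which proves \eqref{two}.

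For \eqref{minimax}, let $f_0:=\max\{-1,\min\{1,\zeta/t_n\}\}$ and $f:=\frac14(f_0-\E f_0)$. Since $f_0^2\le q(\zeta/t_n)$, we have $\E f^2\le1/(16n)$, and $\nu:=(1+f)\mu$ belongs to $\mathcal U_n$. Moreover,
\[
\langle\ell,\E_\nu\xi\rangle=\tfrac14\E[f_0\zeta]=\tfrac14t_n\E q(\zeta/t_n)\ge cr_n.
\]
So $\|x_\nu-x_\mu\|\ge cr_n$ by Lemma \ref{pop}. Finally, $4\TV(\mu^{\otimes n},\nu^{\otimes n})^2\le(1+\E f^2)^n-1\le e^{1/16}-1<1$. The first inequality in \eqref{lecam} completes the proof.
\end{proof}

\section{Conclusion}

For smooth fidelity terms and priors with a finite second moment, the parametric rate of empirical MEM is equivalent to \eqref{A2}. Under \eqref{A3}, the law of $\|\xi\|$ determines both the exact rate and the local minimax risk, so the slowdown when $v=\infty$ is intrinsic to the estimation problem.

Two questions remain. We have not determined the exact rate when \eqref{A2} and \eqref{A3} both fail. Also, for nonsmooth $g$ the condition \eqref{A2} is sufficient but cannot be necessary in general: if $A=\mathrm{Id}$ and $g$ is the indicator of $\{0\}$, every feasible empirical problem returns $b$. A characterization in that setting must involve the local geometry of $g$.

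\appendix
\section{Sharpness of the second moment assumption}\label{app}

\begin{proposition}[Lower moments do not suffice]
For each $p\in[1,2)$ there is a problem with $g=\frac12\|\cdot\|^2$ such that $\E\|X\|^p<\infty$ and \eqref{A2} holds, but $\sqrt n(x_{\hm}-x_\mu)$ is not tight.
\end{proposition}
\begin{proof}
Choose $a\in(p,2)$ and $\delta\in(0,1)$ with $p(1+\delta)<a$. Let $Y$ be symmetric with $\Pp(|Y|>y)=y^{-a}$ for $y\ge1$. Set $U=-2\log|Y|$ and $X=(U,Y,|Y|^{1+\delta})$, so that $\E\|X\|^p<\infty$. Let $A$ be the projection onto the first two coordinates, and let $\alpha=1$. Put
\[
z_\mu=(1,0),\qquad w=Y^{-2}/\E[Y^{-2}],\qquad x_\mu=\E[wX],\qquad b=Ax_\mu+z_\mu.
\]
Then $(x_\mu,z_\mu)$ is an optimal pair, the second coordinate of $x_\mu$ is zero, and $\xi$ is bounded.

Suppose that $\sqrt n(x_{\hm}-x_\mu)$ is tight. Then $h:=z_{\hm}-z_\mu=-A(x_{\hm}-x_\mu)=O_\Pp(n^{-1/2})$. Write $x_{\hm}=\sum_i\pi_iX_i$, where
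\[
\pi_i=\frac{w_ie^{\tau_i}}{nN},\qquad\tau_i=h_1U_i+h_2Y_i,\qquad N=\frac1n\sum_iw_ie^{\tau_i}.
\]
We have $\log(N/W)=-K+\psi(z_\mu)-\psi(z_{\hm})$. By Lemma \ref{gap} and the law of large numbers, $N\to1$ in probability. Since $\pi_i\le1$ and $\max_i|U_i|=O_\Pp(\log n)$, it follows that $\max_ih_2Y_i\le O_\Pp(\log n)$. Fix $k\in(\frac12,\frac1a)$. With probability tending to $1$, some $Y_i$ exceeds $n^k$ and another is below $-n^k$. Hence
\begin{equation}\label{h2}
\sum_i\pi_iY_i=-h_2=o_\Pp(n^{-1/2}).
\end{equation}

Let $I=\{i:|Y_i|\le\sqrt n\}$, so that $\max_{i\in I}|\tau_i|=o_\Pp(1)$. The variables $wY^2$ and $wUY$ are bounded, and $wUY\one\{|Y|\le\sqrt n\}$ is centered by symmetry. Expanding $e^{\tau_i}$ and using \eqref{h2} gives
\[
N\sum_{i\in I}\pi_iY_i=\frac1n\sum_{i\in I}w_iY_i+o_\Pp(n^{-1/2}).
\]
By the central limit theorem and \eqref{h2}, $\sqrt n\sum_{i\notin I}\pi_iY_i$ has a nondegenerate Gaussian limit. Let $x_3$ be the third coordinate of $x_\mu$. For large $n$,
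\[
\sqrt n\sum_{i\notin I}\pi_i\big(|Y_i|^{1+\delta}-x_3\big)\ge\tfrac12n^{\delta/2}\Big|\sqrt n\sum_{i\notin I}\pi_iY_i\Big|,
\]
and the right side tends to infinity in probability.

On the other hand, let $\xi^{(3)}=w(|Y|^{1+\delta}-x_3)$, which is bounded and centered. Since $\E[|\xi^{(3)}|\one\{|Y|>\sqrt n\}]\le Cn^{(\delta-1-a)/2}\le Cn^{-1/2}$, we have $\frac1n\sum_{i\in I}\xi_i^{(3)}=O_\Pp(n^{-1/2})$. Since $U$ and $Y$ are integrable, $\frac1n\sum_{i\in I}|e^{\tau_i}-1|=O_\Pp(n^{-1/2})$. Thus $\sum_{i\in I}\pi_i(|Y_i|^{1+\delta}-x_3)=O_\Pp(n^{-1/2})$. The third coordinate of $\sqrt n(x_{\hm}-x_\mu)$ therefore diverges, a contradiction.
\end{proof}

\end{document}
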